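# The spin of the central path in symmetric optimization and the oscillation of Nesterov-Todd curves

Claude

*Autonomous unpublished manuscript*

## Abstract

An arc-search method with the Nesterov-Todd scaling moves along ellipses tangent to the integral curves of the predictor direction. We ask how these curves behave when no strictly complementary solution exists. For every symmetric optimization problem that is primal-dual strictly feasible, and for feasible or infeasible starting points, we show that to first order the curves rotate about the central path. The normalized limiting rate of rotation equals $(\sum_i a_i(1-a_i))^{1/2}$, where the eigenvalues of the primal central path have orders $\mu^{a_i}$. This *spin* is zero under strict complementarity and at least $1/2$ otherwise. For real semidefinite optimization without strict complementarity, every curve on which $XS$ has distinct eigenvalues oscillates forever relative to the central path. For real matrices, strict complementarity holds if and only if some curve with distinct eigenvalues is smooth in a root of $\mu$ at $\mu=0$.

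**MSC:** 90C22; 90C25; 90C51

**Keywords:** symmetric optimization; arc-search; Nesterov-Todd direction; off-central path; strict complementarity

## 1 Introduction

This paper studies the curves underlying arc-search interior-point methods for symmetric optimization (SO). Arc-search, developed by Y. Yang [1] for linear optimization (LO), replaces a straight step by an ellipse fitted to two derivatives of a path. X. Yang and Zhang [2] used it in a Mizuno-Todd-Ye infeasible method for SO, without assuming strict complementarity. They differentiate the central path equations at the current iterate and then apply the Nesterov-Todd (NT) scaling [3], since the unscaled systems may be singular. An iterate usually lies off the central path, and the scaling varies with it. The ellipse is therefore tangent to an integral curve of the NT predictor direction, which we call an *NT curve*. We ask whether these curves still resemble algebraic arcs when strict complementarity fails.

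Earlier results suggest that they might. In LO they are the weighted central paths [4], and for degenerate linear complementarity problems such paths are analytic in $\sqrt\mu$ [5]. In semidefinite optimization (SDO), the weighted paths of the unscaled equations are analytic at $\mu=0$ under strict complementarity [6]. Without that assumption, Mohammad-Nezhad, Sampourmahani and Terlaky [7] recently showed that the feasible weighted paths near the central path are analytic in a common root of $\mu$, and they built a higher-order method on this fact. Integral curves of scaled directions were studied by Sim and Zhao [8]. Sim [9] characterized the NT curves that are analytic in $\sqrt\mu$ or $\mu$, assuming strict complementarity. We know of no corresponding description for degenerate problems.

Assuming primal-dual strict feasibility, we prove the following.

1. On every symmetric cone, NT curves rotate about the central path to first order. The limiting rate is determined by the orders of the eigenvalues of the path. It is $0$ under strict complementarity and at least $1/2$ otherwise, and $1/2$ is attained (Theorem 4.4).
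2. If the feasible central path misses the analytic center of the primal optimal set, as in [10], then the derivative of the NT flow with respect to its starting point has no limit along that path (Theorem 4.5).
3. In real SDO without strict complementarity, every NT curve with distinct complementarity eigenvalues keeps moving relative to the central path, however far from it the curve starts. The lower bound on its speed depends only on those eigenvalues. No such curve is smooth in any root of $\mu$, whereas under strict complementarity some are (Lemma 4.6 and Theorem 4.7).

Thus the reparametrization in [7] has no NT counterpart on any degenerate real SDO problem.

Our use of semialgebraic geometry for the central path follows [10, 11]. The spin turns out to be a departure from normality in the sense of Henrici [12], and the midpoint property in Lemma 4.3 is the one that defines Reznick's mediated sets [13]. What connects these notions here is the orthogonality of the two second derivatives used by the ellipse.

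Section 2 collects facts on Euclidean Jordan algebra (EJA) and two analytic tools. Section 3 defines NT curves and a frame moving with the central path. Section 4 proves the results, and Section 5 concludes.

## 2 Euclidean Jordan algebra

We refer to [14] for the following facts. Let $\mathcal J$ be an EJA of rank $r$ with identity $e$, cone of squares $\mathcal K$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm, $L_xy=x\circ y$ and $Q_x=2L_x^2-L_{x^2}$.

A Jordan frame $c_1,\dots,c_r$ gives an orthogonal Peirce decomposition $\mathcal J=\bigoplus_{i\le j}\mathcal J_{ij}$. For $x=\sum\lambda_ic_i$, the operators $L_x$ and $Q_x$ act on $\mathcal J_{ij}$ as the scalars $(\lambda_i+\lambda_j)/2$ and $\lambda_i\lambda_j$. Every element is the image of such an $x$ under an automorphism of $\mathcal J$, and automorphisms of $\mathcal J$ are orthogonal.

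Let $\mathcal G$ be the identity component of the linear automorphism group of $\mathcal K$. It is closed in $GL(\mathcal J)$, is closed under adjoints, preserves each simple ideal and contains $Q_p$ for $p\in\operatorname{int}\mathcal K$. Its Lie algebra $\mathfrak g$ consists of the operators $L_h+D$, where $h\in\mathcal J$ and $D$ is a derivation. Here $L_h^*=L_h$, $D^*=-D$ and $De=0$.

On a simple ideal $\mathcal J_\nu$ of rank $r_\nu$, let $d_\nu$ be the common dimension of the off-diagonal Peirce spaces, with $d_\nu=0$ if $r_\nu=1$. The Peirce decomposition shows that on this ideal the operator trace $\operatorname{Tr}L_x$ is a positive multiple of $\operatorname{tr}x$, and

$$\operatorname{Tr}L_x^2=\chi_\nu\|x\|^2+\tfrac14d_\nu(\operatorname{tr}x)^2,\qquad \chi_\nu:=1+\tfrac14(r_\nu-2)d_\nu. \tag{1}$$

We measure derivations by

$$|D|^2:=\sum_\nu\chi_\nu^{-1}\operatorname{Tr}\big(D^*D|_{\mathcal J_\nu}\big). \tag{2}$$

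For real symmetric matrices, $DY=\frac12(KY-YK)$ with $K$ skew-symmetric, and $|D|=\|K\|$.

**Proposition 2.1** ([15, Proposition 21]) *For $x,s,p\in\operatorname{int}\mathcal K$, the spectrum of $Q_{x^{1/2}}s$ is unchanged when $(x,s)$ is replaced by $(s,x)$ or by $(Q_px,Q_p^{-1}s)$.*

Throughout, $\phi=\exp(-t)$, and a prime denotes $d/dt$.

**Proposition 2.2** (see [16]) *A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of $\phi$ has, for small $\phi>0$, a convergent expansion in integer powers of some $\phi^{1/N}$, with finitely many negative powers. If the function is bounded, it therefore converges exponentially as $t\to\infty$, and its $t$-derivatives tend to zero.*

**Proposition 2.3** (Briot-Bouquet; see [17, Chapter 4]) *Let $B(\tau,E)$ be analytic near $(0,E_0)$, with $B(0,E_0)=0$. If no eigenvalue of $\partial_EB(0,E_0)$ is a positive integer, then $\tau\,dE/d\tau=B(\tau,E)$ has a unique analytic solution with $E(0)=E_0$.*

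## 3 Preliminary discussions and the moving frame

### 3.1 SO problem and NT curves

Consider the pair

$$\min\{\langle c,x\rangle:Ax=b,\ x\in\mathcal K\},\qquad \max\{\langle b,y\rangle:A^*y+s=c,\ s\in\mathcal K\}.$$

As in [2], we assume throughout that $A$ is surjective and that both problems are strictly feasible. *Strict complementarity* means that $x^*+s^*\in\operatorname{int}\mathcal K$ for some optimal pair.

For $x,s\in\operatorname{int}\mathcal K$, the NT scaling point is the unique $p\in\operatorname{int}\mathcal K$ with $v:=Q_px=Q_p^{-1}s$. Put $r_p=Ax-b$ and $r_d=A^*y+s-c$. The predictor of [2] solves

$$A\dot x=r_p,\qquad A^*\dot y+\dot s=r_d,\qquad Q_p\dot x+Q_p^{-1}\dot s=v, \tag{3}$$

$$A\ddot x=0,\qquad A^*\ddot y+\ddot s=0,\qquad v\circ(Q_p\ddot x+Q_p^{-1}\ddot s)=-2(Q_p\dot x)\circ(Q_p^{-1}\dot s). \tag{4}$$

Both systems have unique solutions. From $z=(x,y,s)$, the predictor moves along the ellipse

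$$z(\theta)=z-\sin(\theta)\dot z+(1-\cos(\theta))\ddot z, \tag{5}$$

on which the residuals are multiplied by $1-\sin(\theta)$.

An *NT curve* is a solution of $z'=-\dot z$, with $\dot z$ given by (3). Its residuals are proportional to $\phi$, and

$$Q_px'+Q_p^{-1}s'=-v. \tag{6}$$

### 3.2 The central path and its exponents

Fix $(x^0,y^0,s^0)$ with $x^0,s^0\in\operatorname{int}\mathcal K$ and residuals $r_p^0,r_d^0$. Put $\mu=\phi\mu^0$, where $\mu^0=\langle x^0,s^0\rangle/r$. For $0<\phi\le1$, the *central path* $(x_c,y_c,s_c)$ is the unique interior solution of

$$Ax_c=b+\phi r_p^0,\qquad A^*y_c+s_c=c+\phi r_d^0,\qquad x_c\circ s_c=\mu e. \tag{7}$$

It exists and is smooth because the perturbed problems are strictly feasible [18], and it is semialgebraic in $\phi$. Zero residuals give the usual feasible central path.

An NT curve *accompanies* (7) if its residuals at time $t$ are $\phi r_p^0$ and $\phi r_d^0$. Every NT curve accompanies the path determined by its own starting point. From now on we fix (7) and consider only curves that accompany it.

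By Proposition 2.2, we can write

$$x_c=U_t\sum_{i=1}^r\lambda_ic_i, \tag{8}$$

where the frame is fixed and the eigenvalues $\lambda_i$ and the automorphisms $U_t$ of $\mathcal J$ are semialgebraic in $\phi$. After changing the frame, we may assume $U_t\to I$. There are rational numbers $a_i$, called the *exponents*, such that $\lambda_i/\phi^{a_i}$ has a positive limit. Put $a=\sum a_ic_i$.

**Lemma 3.1** *The pair $(x_c,s_c)$ is bounded, and $0\le a_i\le1$. For every optimal pair,*

$$\langle x^*,x_c^{-1}\rangle+\langle s^*,s_c^{-1}\rangle=O(1). \tag{9}$$

*Strict complementarity holds if and only if every exponent is $0$ or $1$.*

*Proof* We use a standard orthogonality argument. For a feasible pair $(\bar x,\bar s)$, put $x_\phi=\phi x^0+(1-\phi)\bar x$ and $s_\phi=\phi s^0+(1-\phi)\bar s$. Since $x_c-x_\phi\in\ker A$ and $s_c-s_\phi\in(\ker A)^\perp$,

$$\langle x_c,s_\phi\rangle+\langle x_\phi,s_c\rangle=r\mu+\langle x_\phi,s_\phi\rangle.$$

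A strictly feasible choice proves boundedness. The eigenvalues of $s_c$ are $\mu/\lambda_i$, so $0\le a_i\le1$. An optimal choice makes the right side $O(\phi)$, and division by $\mu$ gives (9).

If $x^*+s^*\in\operatorname{int}\mathcal K$, then $\langle x^*+s^*,U_tc_i\rangle$ is bounded away from zero. By (9), $\min(1/\lambda_i,\lambda_i/\mu)$ is bounded, so $a_i\in\{0,1\}$. Conversely, if all $a_i\in\{0,1\}$, the limit of the path is strictly complementary. □

### 3.3 The moving frame

Define

$$G_t=Q_{x_c^{1/2}},\qquad M_t=-G_t^{-1}G_t'=L_{h_t}+D_t\in\mathfrak g.$$

Since $G_t$ is self-adjoint,

$$(G_t^{-1})'=M_tG_t^{-1},\qquad (G_t/\mu)'=(I-M_t^*)G_t/\mu. \tag{10}$$

The position of an NT curve relative to the central path is described by

$$\hat x=G_t^{-1}x,\qquad \hat s=G_ts/\mu,\qquad E=\hat x+\hat s-2e. \tag{11}$$

The central path becomes the constant pair $(e,e)$. This change of variables is semialgebraic in $\phi$, so it introduces no oscillation of its own. If $P_t$ is the orthogonal projector onto $G_t^{-1}\ker A$, then

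$$\hat x=e+P_tE,\qquad \hat s=e+(I-P_t)E. \tag{12}$$

Let $\hat p$ and $\hat v$ be the NT scaling point and scaled point of $(\hat x,\hat s)$. For matrices, results like the next lemma go back to [8, 9].

**Lemma 3.2** *Along an NT curve, the eigenvalues of $\hat v$ are constant. The curve exists for all later times, and $(\hat x,\hat s)$ stays in a compact subset of $\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K$.*

*Proof* Let $\Phi_j(x,s)=\operatorname{tr}((Q_{x^{1/2}}s)^j)$. By Proposition 2.1, this function is symmetric and scaling invariant. At $(v,v)$ its gradient in $s$ is $jv^{2j-1}$, and by symmetry so is its gradient in $x$. Along any smooth interior curve, therefore,

$$\Phi_j'=j\langle v^{2j-1},Q_px'+Q_p^{-1}s'\rangle. \tag{13}$$

With (6), this gives $\Phi_j'=-j\Phi_j$. Thus the spectrum of $Q_{x^{1/2}}s/\mu$, which is that of $\hat v^2$, is constant.

By (12), $\langle\hat x-e,\hat s-e\rangle=0$. Hence $\operatorname{tr}\hat x+\operatorname{tr}\hat s=r+\|\hat v\|^2$ is constant, as is $\det\hat x\det\hat s=(\det\hat v)^2$. Compactness and global existence follow. □

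We call an NT curve *regular* if the $r$ eigenvalues of $\hat v$ are distinct. Almost every interior point starts a regular curve.

**Lemma 3.3** *Put $T_t=Q_{\hat p}M_tQ_{\hat p}^{-1}$. An interior curve of the form (12) is an NT curve if and only if*

$$Q_{\hat p}\hat x'+Q_{\hat p}^{-1}\hat s'=(T_t-T_t^*)\hat v, \tag{14}$$

*or equivalently*

$$\big[Q_{\hat p}P_t+Q_{\hat p}^{-1}(I-P_t)\big]E'+(Q_{\hat p}-Q_{\hat p}^{-1})P_t'E=(T_t-T_t^*)\hat v. \tag{15}$$

*The operator in square brackets is invertible.*

*Proof* The residual equations hold by (12). The identity $Q_{Q_uw}=Q_uQ_wQ_u$ and uniqueness of the scaling point give $Q_{\hat p}^{-2}=\mu G_t^{-1}Q_p^{-2}G_t^{-1}$. So (6) is equivalent to

$$Q_{\hat p}G_t^{-1}x'+Q_{\hat p}^{-1}G_ts'/\mu=-\hat v.$$

By (10), $\hat x'=M_t\hat x+G_t^{-1}x'$ and $\hat s'=(I-M_t^*)\hat s+G_ts'/\mu$. Substitution gives (14), and (12) gives (15). The two summands in the brackets have orthogonal ranges and no common nonzero null vector, which proves invertibility. □

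We write (15) as $E'=F(\phi,E)$.

## 4 Asymptotic analysis

### 4.1 Technical results

**Lemma 4.1** *The limit $M=\lim M_t=L_h+D$ exists. The operator $M-L_a$ maps each eigenspace of $L_a$ into the sum of those with strictly larger eigenvalues. Moreover, $M=RL_aR^{-1}$ for some $R\in\mathcal G$.*

*Proof* We first bound $h_t$. We have $h_t=-G_t^{-1}x_c'$ and $e-h_t=-G_ts_c'/\mu$. For a feasible pair $(\bar x,\bar s)$, put

$$\xi=\phi G_t^{-1}(x^0-\bar x),\qquad \eta=G_t(s^0-\bar s)/\mu^0.$$

These vectors are bounded by Lemma 3.1, because $\mu G_t^{-1}=Q_{s_c^{1/2}}$. Differentiating (7) shows that $h_t-\xi$ and $e-h_t-\eta$ are orthogonal. Hence $\|h_t-\xi\|\le\|e-\xi-\eta\|$, and $h_t$ is bounded.

Write $G_t=U_t\Delta U_t^{-1}$ using (8), and put $\omega=U_t^{-1}U_t'$. Then $\omega\to0$ and

$$U_t^{-1}M_tU_t=-\Delta^{-1}\Delta'+\omega-\Delta^{-1}\omega\Delta.$$

In an orthonormal basis adapted to the Peirce decomposition, $L_a$ and $\Delta$ are diagonal. Call their entries $\ell_\alpha$ and $\Delta_\alpha$. Since $\Delta_\alpha/\phi^{\ell_\alpha}$ has a positive limit, $-\Delta^{-1}\Delta'\to L_a$.

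The $(\alpha,\beta)$ entry of $\Delta^{-1}\omega\Delta$ is $\omega_{\alpha\beta}\Delta_\beta/\Delta_\alpha$. It tends to zero if $\ell_\alpha\le\ell_\beta$. If $\ell_\alpha>\ell_\beta$, the transposed entry tends to zero, so the entry is bounded because the symmetric part $L_{h_t}$ of $M_t$ is bounded. Proposition 2.2 now gives the limit and its triangular form.

The diagonal blocks of $M$ are distinct scalars. Thus $M=RL_aR^{-1}$, where $R-I$ is strictly block triangular in the same sense. As $\sigma\to\infty$,

$$\exp(-\sigma M)\exp(\sigma L_a)=R\,\exp(-\sigma L_a)R^{-1}\exp(\sigma L_a)\longrightarrow R.$$

The left side belongs to the closed group $\mathcal G$, so $R\in\mathcal G$. □

Let $P=\lim P_t$, and let $\mathcal L$ be its range. Choose $N$ so that $G_t$, $\mu G_t^{-1}$, $M_t$ and $P_t$ are analytic in $\tau=\phi^{1/N}$ at $\tau=0$. Then $F$ extends analytically in $(\tau,E)$ to $\tau=0$, wherever the limiting pair (12) is interior.

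Put $f(\ell)=\ell(1-\ell)$. The next lemma is the limiting form of the relation $\langle\ddot x,\ddot s\rangle=0$ implied by (4).

**Lemma 4.2** *We have $M\mathcal L\subseteq\mathcal L$. For all $\hat x\in e+\mathcal L$, $\hat s\in e+\mathcal L^\perp$ and every polynomial $q$ with $q(0)=q(1)=0$,*

$$\langle q(M)\hat x,\hat s\rangle=0. \tag{16}$$

*Proof* The operator $G_{t+\sigma}^{-1}G_t$ maps the range of $P_t$ onto that of $P_{t+\sigma}$. By (10), it tends to $\exp(\sigma M)$ as $t\to\infty$. Hence $M\mathcal L\subseteq\mathcal L$ and $M^*\mathcal L^\perp\subseteq\mathcal L^\perp$.

The linear equations in (7) give $x_c''+x_c'\in\ker A$ and $s_c''+s_c'\in(\ker A)^\perp$. Differentiating $x_c=G_te$ and $s_c=\mu G_t^{-1}e$ twice and using $M_t'\to0$, we obtain

$$G_t^{-1}(x_c''+x_c')\to-f(M)e,\qquad G_t(s_c''+s_c')/\mu\to-f(M^*)e. \tag{17}$$

It follows that $f(M)\hat x\in\mathcal L$ and $f(M^*)\hat s\in\mathcal L^\perp$. Therefore

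$$\langle M^jf(M)^2\hat x,\hat s\rangle=\langle M^jf(M)\hat x,f(M^*)\hat s\rangle=0\qquad(j\ge0).$$

On the finite spectrum of $M$, the polynomial $q$ agrees with a polynomial multiple of $f^2$. Since $M$ is diagonalizable, (16) follows. □

**Lemma 4.3** *Every exponent in $(0,1)$ is the mean of two different exponents. If strict complementarity fails, some exponent lies in $[1/3,2/3]$ and $\sum_i f(a_i)\ge1/4$.*

*Proof* Let $\ell\in(0,1)$ be an exponent, and let $\Pi$ be the projector onto the $\ell$-eigenspace of $L_a$. Choose $q$ in (16) so that $q(M)=R\Pi R^{-1}$. With $\hat x=\hat s=e$, we get

$$\langle\Pi R^{-1}e,R^*e\rangle=0.$$

If $\ell$ were not the mean of two different exponents, then $\Pi=Q_u$ with $u=\sum_{a_i=\ell}c_i$. In that case $\Pi R^{-1}e$ would be a nonzero element of $\mathcal K$. This is impossible because $R^*e\in\operatorname{int}\mathcal K$.

Suppose that strict complementarity fails, and take an exponent $\ell$ closest to $1/2$. It lies in $(0,1)$ by Lemma 3.1. The remaining argument is symmetric under $\ell\mapsto1-\ell$, so assume $\ell\le1/2$. There is an exponent $\ell^+$ with $\ell<\ell^+\le2\ell$. By the choice of $\ell$, we have $\ell^+\ge1-\ell$. Thus $\ell\ge1/3$ and

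$$\sum_i f(a_i)\ge f(\ell)+f(\ell^+)\ge f(\ell)+f(2\ell)=3\ell-5\ell^2\ge\tfrac14.\qquad\square$$

### 4.2 The spin formula

We call $|D|$ the *spin* of the central path. The operators $\exp(tD)$ are rotations of $\mathcal J$ that preserve the Jordan product.

**Theorem 4.4** *Under the assumptions of Section 3.1, the following hold on every symmetric cone and for every central path (7).*

(i) *Near $E=0$, NT curves satisfy $E'=D_tE+O(\|E\|^2)$ uniformly in $t\ge0$, and $D_t\to D$ exponentially.*

(ii) *The spin is given by*

$$|D|^2=\sum_{i=1}^r a_i(1-a_i). \tag{18}$$

(iii) *If strict complementarity holds, then $D=0$. Otherwise $|D|\ge1/2$.*

*Proof* (i) We have $Q_{\hat p}=I+O(\|E\|)$. Expanding $2\hat v=Q_{\hat p}\hat x+Q_{\hat p}^{-1}\hat s$ gives

$$\hat v=e+\tfrac12E+O(\|E\|^2). \tag{19}$$

Since $T_t\in\mathfrak g$, the operator $T_t-T_t^*=2D_t+O(\|E\|)$ is a derivation and annihilates $e$. The right side of (15) is therefore $D_tE+O(\|E\|^2)$. Solving (15) for $E'$ proves the expansion. It is uniform because $M_t$, $P_t$ and $P_t'$ are bounded. Exponential convergence follows from Proposition 2.2.

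(ii) On each simple ideal, $M$ is similar to $L_a$. Comparing traces gives $\operatorname{tr}h=\operatorname{tr}a$ on that ideal. Comparing traces of squares gives

$$\operatorname{Tr}L_h^2-\operatorname{Tr}D^*D=\operatorname{Tr}L_a^2$$

there. By (1) and (2), $|D|^2=\|h\|^2-\|a\|^2$. On the other hand, (16) with $q=f$ yields

$$0=\langle Me,(I-M^*)e\rangle=\langle h,e-h\rangle.$$

Thus $\|h\|^2=\operatorname{tr}h=\sum a_i$, and (18) follows.

(iii) Combine (18) with Lemmas 3.1 and 4.3. □

**Example 1** Minimize $X_{22}$ over real $2\times2$ matrices $X\succeq0$ and scalars $\xi\ge0$, subject to $X_{11}=1$ and $X_{12}=\xi$. With $\mu=2\beta^2$, the feasible central path is

$$X=\begin{pmatrix}1&\beta\\ \beta&3\beta^2\end{pmatrix},\quad \xi=\beta,\qquad S=\begin{pmatrix}3\beta^2&-\beta\\-\beta&1\end{pmatrix},\quad\eta=2\beta,$$

where $\eta$ is the dual slack of $\xi$. The exponents are $0$, $1$ and $1/2$. The spin is therefore $1/2$, and Theorem 4.4(iii) is sharp.

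**Remark 1** The spin appears in the ellipse (5). On the central path, $\ddot x=x_c''+x_c'$ and $\ddot s=s_c''+s_c'$. By (17),

$$G_t^{-1}\ddot x\to h^2-h+Dh,\qquad G_t\ddot s/\mu\to h^2-h-Dh.$$

Hence the difference of the scaled second derivatives tends to twice the rotation $D$ applied to the limiting first derivative $h$.

The rotation can also be visible without any scaling. Let $x^\infty=\lim x_c$ and $\mathcal J_B=\ker L_a$. This subalgebra has identity $e_B=\sum_{a_i=0}c_i$, and $x^\infty$ is invertible in it. By (9), it contains the primal optimal set $\mathcal P^*$. The *analytic center* is the maximizer over $\mathcal P^*$ of the determinant in $\mathcal J_B$.

**Theorem 4.5** *Suppose that the central path is feasible and that $x^\infty$ is not the analytic center. Parametrize the nearby feasible NT curves by $E(0)$. Then $\partial x(t)/\partial E(0)$, evaluated at $E(0)=0$, has no limit as $t\to\infty$.*

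*Proof* By Theorem 4.4(i), the derivative is $G_tP_tW_t$, where $W_t'=D_tW_t$ and $W_0=I$. The orthogonal operator $\exp(-tD)W_t$ has an integrable derivative, so it converges.

Suppose that $G_tP_tW_t$ converges, and put $G_\infty=\lim G_t$. Then the trigonometric polynomial $G_\infty P\exp(tD)$ converges and must be constant. Thus $G_\infty PD=0$. The self-adjoint operator $G_\infty$ has range $\mathcal J_B$, so $DP\mathcal J_B=0$.

Lemma 4.1 gives $\ker M^*=\mathcal J_B$. For $w\in\mathcal J_B$, we therefore have

$$MPw\in\mathcal L,\qquad M^*Pw=-M^*(I-P)w\in\mathcal L^\perp.$$

These vectors are equal because $DPw=0$, so both vanish. Hence $P\mathcal J_B\subseteq\mathcal J_B\cap\ker M$. In particular, $P$ commutes with the orthogonal projector $\Pi_B$ onto $\mathcal J_B$.

Take $x^*\in\mathcal P^*$ and put $u_t=G_t^{-1}(x^*-x^\infty)$. By (9), this is a difference of elements of $\mathcal K$ with bounded traces. It therefore has a limit $u\in\mathcal L$, and $u_t'=M_tu_t$ gives $Mu=0$. Feasibility of the path gives

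$$\operatorname{tr}u_t=\langle s_c,x^*-x^\infty\rangle/\mu=\langle c,x^*-x^\infty\rangle/\mu=0.$$

Now $\Pi_Bu=P\Pi_Bu\in\ker M$. Thus $u-\Pi_Bu$ lies in both $\ker M$ and $\mathcal J_B^\perp=\operatorname{range}M$. It is zero because $M$ is diagonalizable. Taking the inverse in $\mathcal J_B$, we conclude that

$$\langle(x^\infty)^{-1},x^*-x^\infty\rangle=\langle(x^\infty)^{-1},G_\infty u\rangle=\langle e_B,u\rangle=\operatorname{tr}u=0.$$

By concavity of $\log\det$, the point $x^\infty$ is the analytic center, a contradiction. □

### 4.3 Oscillation in real semidefinite optimization

By *real SDO* we mean that $\mathcal J$ consists of block-diagonal real symmetric matrices, with any fixed block sizes. In this case no smallness of $E$ is needed. For a regular NT curve, let $v_{\min}$ and $v_{\max}$ be the extreme eigenvalues of $\hat v$, and let $\delta>0$ be the least distance between two of its eigenvalues. These numbers are constant by Lemma 3.2.

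**Lemma 4.6** *In real SDO without strict complementarity, every regular NT curve satisfies*

$$\liminf_{t\to\infty}\big(\|Q_{\hat p}\hat x'\|+\|Q_{\hat p}^{-1}\hat s'\|\big)\ge\frac{\delta\,v_{\min}}{8\,v_{\max}}. \tag{20}$$

*Proof* By (14) and Lemma 3.2, it suffices to bound $\|(T-T^*)\hat v\|$ at each cluster point $(\hat x,\hat s)$, where $T=Q_{\hat p}MQ_{\hat p}^{-1}$. Such a point lies in $(e+\mathcal L)\times(e+\mathcal L^\perp)$. Equation (16) with $q=f^2$ gives

$$\langle f(T)\hat v,f(T^*)\hat v\rangle=0. \tag{21}$$

Elements of $\mathcal G$ are congruences. By Lemma 4.1, $TX=\frac12(ZX+XZ^\top)$ for a real matrix $Z$ with eigenvalues $a_1,\dots,a_r$. Write $Z=\frac12I+Y+K$, with $Y$ symmetric and $K$ skew-symmetric. Put

$$\kappa=\|K\|,\qquad \Omega X=\tfrac12(KX-XK).$$

Then $T=\frac12I+L_Y+\Omega$. Since $f(\ell)=\frac14-(\ell-\frac12)^2$, equation (21) says

$$\big\|(\tfrac14I-L_Y^2-\Omega^2)\hat v\big\|=\big\|(L_Y\Omega+\Omega L_Y)\hat v\big\|. \tag{22}$$

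In a real Schur basis, $Z$ is triangular. In that basis $Y$ differs from $\operatorname{diag}(a_i-\frac12)$ by a matrix of Frobenius norm $\kappa$. Weyl's inequality and Lemma 4.3 show that $\|Y\|_2\le\frac12+\kappa$ and that $Y$ has an eigenvalue of absolute value at most $\frac16+\kappa$.

Suppose that $\kappa\le1/8$. Testing on the corresponding unit eigenvector gives

$$\|(\tfrac14I-L_Y^2)\hat v\|\ge\big(\tfrac14-(\tfrac16+\kappa)^2\big)v_{\min}. \tag{23}$$

In an eigenbasis of a symmetric matrix $X$ with eigenvalues $x_i$,

$$(\Omega X)_{ij}=\tfrac12K_{ij}(x_j-x_i). \tag{24}$$

Hence $\|\Omega\hat v\|\le\kappa v_{\max}/2$ and $\|\Omega Y\|\le\kappa\|Y\|_2$. Also $\|\Omega^2\hat v\|\le\kappa^2v_{\max}/2$. Since $\Omega$ is a derivation,

$$\|(L_Y\Omega+\Omega L_Y)\hat v\|=\|2Y\circ\Omega\hat v+(\Omega Y)\circ\hat v\|\le(\kappa+2\kappa^2)v_{\max}.$$

Combining these estimates with (22) and (23), we obtain

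$$\tfrac29v_{\min}\le\big(\tfrac43+\tfrac72\kappa\big)\kappa v_{\max}\le\tfrac{16}9\kappa v_{\max}.$$

Thus $\kappa\ge v_{\min}/(8v_{\max})$, which also holds trivially if $\kappa>1/8$.

Finally, a real skew-symmetric matrix has zero diagonal. Applying (24) to $\hat v$ gives $\|(T-T^*)\hat v\|=2\|\Omega\hat v\|\ge\delta\kappa$. □

**Theorem 4.7** *For real SDO under the assumptions of Section 3.1, and for NT curves accompanying any fixed path (7), the following are equivalent.*

(a) *Strict complementarity holds.*

(b) *Some regular NT curve is analytic in $\mu^{1/k}$ at $\mu=0$ for some integer $k\ge1$.*

(c) *Some regular NT curve is $C^\infty$ in $\mu^{1/k}$ up to $\mu=0$ for some integer $k\ge1$.*

(d) *On some regular NT curve, $(\hat x,\hat s)$ converges.*

*Proof* (a)⇒(b). By Theorem 4.4, $M$ is self-adjoint. Its triangular form then gives $M=L_a$, where $a^2=a$. By Lemma 4.2, $P$ commutes with $L_a$, so it preserves the subalgebra

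$$\mathcal J'=\ker L_a\oplus\ker(I-L_a).$$

Take $E_0=\epsilon\sum_i i\,c_i\in\mathcal J'$ with $\epsilon>0$ small. The corresponding limiting pair (12) and its scaling point $\hat p$ lie in $\mathcal J'$. Elements of $\mathcal J'$ operator commute with $a$, so $T=L_a$ and $F(0,E_0)=0$. By (19), the corresponding $\hat v$ has distinct eigenvalues. By Theorem 4.4(i), $\partial_EF(0,E_0)=O(\epsilon)$.

Proposition 2.3 therefore applies to

$$\tau\,dE/d\tau=-NF(\tau^N,E). \tag{25}$$

Its analytic solution through $E_0$ gives, by (11), (12) and Lemma 3.3, an NT curve analytic in $\tau$. The curve is regular by Lemma 3.2.

(b)⇒(c) is immediate.

(c)⇒(d). In the variable $\phi^{1/(kN)}$, each coordinate of $(\hat x,\hat s)$ is a smooth function divided by an integer power of that variable. It is bounded by Lemma 3.2, so it converges by Taylor's theorem.

(d)⇒(a). If $E$ converges, then $E'=F(\phi,E)$ converges, and its limit must be zero. Since $P_t'\to0$, both $\hat x'$ and $\hat s'$ tend to zero. By Lemma 4.6, strict complementarity holds. □

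**Remark 2** The restriction to real matrices is necessary. On the complex Hermitian matrices of order $r$, statement (b) holds for every problem satisfying our assumptions, strictly complementary or not.

Indeed, at $\phi=0$ the map $E\mapsto\hat v$ is a local diffeomorphism by (19). By (13) and (14), the field $F(0,\cdot)$ preserves the spectrum of $\hat v$. It is thus tangent to the preimage of the unitary orbit of any element near $e$ with distinct eigenvalues. This orbit is a complex flag manifold, with Euler characteristic $r!$. By the Poincaré-Hopf theorem, the field has a zero $E_0$ there. For orbits close to $e$, the eigenvalues of $-N\partial_EF(0,E_0)$ are close to those of $-ND$, which lie on the imaginary axis. Proposition 2.3 again applies to (25).

We return to the question of approximation by arcs. An *arc of degree $k$* is a continuous map $\phi\mapsto(x,s)$ on an interval, each of whose coordinates satisfies a nonzero polynomial equation of degree at most $k$ in that coordinate and $\phi$. The ellipse (5), with $\phi$ proportional to $1-\sin(\theta)$, has degree $2$. For an arc, define $E^{\rm arc}$ by (11).

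**Corollary 4.8** *Fix a regular NT curve of a real SDO problem without strict complementarity. There is $\eta>0$ such that, for every fixed $k$, maintaining $\|E^{\rm arc}-E\|\le\eta$ down to $\phi=\varepsilon$ requires $\Omega(\log\varepsilon^{-1})$ arcs of degree $k$. The implied constant depends on the problem, the curve and $k$.*

*Proof* For large $t$, Lemma 4.6 bounds $\|E'\|$ away from zero, and the equation $E'=F(\phi,E)$ bounds $E''$. Hence there are $\sigma,\eta>0$ such that $\|E(t+\sigma)-E(t)\|\ge3\eta$ for all large $t$. An approximating $E^{\rm arc}$ must have length at least $\eta$ on each such window.

Each coordinate of $E^{\rm arc}$ is semialgebraic, with complexity bounded in terms of $k$ and the fixed central path. It therefore has a bounded number of intervals of monotonicity. It is also bounded, since it stays within $\eta$ of $E$. Thus the length of $E^{\rm arc}$ is uniformly bounded, and one arc covers only a bounded interval of $t=\log\phi^{-1}$. □

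By contrast, the central path is itself a single arc of some fixed degree. The corollary concerns following one NT curve. It is not an iteration lower bound for the algorithm of [2], whose corrector changes the curve at every step.

## 5 Conclusion

For strictly feasible SO problems, the loss of strict complementarity produces a first-order rotation of the NT curves about the central path. Its rate is given by (18) and is never smaller than $1/2$. For real SDO, the motion persists on every regular NT curve, so no power reparametrization makes such a curve smooth at $\mu=0$. Higher-order methods that rely on this kind of smoothness must therefore follow other curves, such as the central path or the weighted paths of [7].
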